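# Weights or Loadings? Identification and Optimal Estimation of the Hierarchical Group Factor Model under Conditional Betas

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the hierarchical group factor model (HGFM), characteristics set the weights of global and local portfolios that feed back into returns. In conditional factor models, the same characteristics set the loadings on latent factors. We show that the two channels can be separated. The covariance of any two errors may be an unknown function of those two assets' characteristics, which allows any number of latent factors with nonparametric, asset-specific loadings. Under continuity, the global and local coefficient matrices are globally identified if each group has two assets whose characteristics vary around zero and whose returns comove with another asset there. For stable systems satisfying moment and mixing conditions, with bounded characteristics that can be conditionally centered by known weights, an explicit least squares estimator has squared error $O_p\{1/(T\rho)\}$ when $N\rho\to\infty$ and $T\rho/N\to\infty$. Here $\rho$ measures comovement. In an equicorrelated market it has the order of the common share of variance. We prove that this rate is minimax optimal. Latent comovement therefore supplies the identifying information. When $\rho$ is bounded away from zero, conditional betas cost nothing in rate, and the ranks of well-separated global and local components can be selected consistently whenever $N=o(T)$.

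## 1 Introduction

Do characteristics matter because they determine a stock's weight in portfolios that move other stocks, or because they determine its exposure to latent risks? Zhang, Wu, Pu, Lan and Feng (2026) formalize the first answer. For $N$ assets in $S$ groups, observed over $T$ dates, their HGFM is

$$
Y_{s,t}=B_s\,(C_gZ_{t-1}Y_t)+U_s\,(C_{l,s}Z_{s,t-1}Y_{s,t})+\varepsilon_{s,t},\qquad s=1,\dots,S. \tag{1}
$$

The column $z_{i,t-1}\in\mathbb R^K$ of $Z_{t-1}$ holds the characteristics of asset $i$, and the subscript $s$ selects a group. The terms in parentheses are the global and local factors. The parameters of interest are $A_g=BC_g$, where $B$ stacks the $B_s$, and $A_{l,s}=U_sC_{l,s}$.

Conditional factor models, such as that of Kelly, Pruitt and Su (2019), give the second answer. Both answers are covered if the errors in (1) take the form

$$
\varepsilon_{it}=\beta_i(z_{i,t-1})^\top g_t+\sigma_i(z_{i,t-1})\,u_{it}, \tag{2}
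$$

with latent factors $g_t$ and unknown functions $\beta_i$ and $\sigma_i$.

The two channels are easily confused. Let $\xi\in\mathbb R^N$ collect one characteristic, scaled so that $|\xi|\approx1$, and let $d$ be a fixed vector with $\xi^\top d\approx0$. With standard errors terms, the feedback model $Y=d\xi^\top Y+\varepsilon$ has covariance close to $I+d\xi^\top+\xi d^\top+dd^\top$. A latent factor with loading $d+\xi$ produces the same terms, together with $\xi\xi^\top$, without any feedback.

Zhang et al. (2026) exclude (2) by assuming independent errors with constant variances. They separate $A_g$ from $A_{l,s}$ given the interaction matrices. Under an assumed bound on the Hessian, they obtain a local quasi-maximum likelihood estimator (QMLE) with squared error $O_p(1/T)$ when $N=o(T)$. Their conditions keep the eigenvalues of the return covariance bounded, so they also exclude a pervasive market factor.

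We study (1) with the errors (2), and in fact with a larger class. The idea is that a loading affects only the covariances of the asset that carries it. A portfolio weight also affects the covariance between two *other* assets. This leads to three results.

First, $A_g$ and $A_{l,s}$ are globally identified under a continuity, support and comovement condition (Theorem 1). No information condition is assumed.

Second, for stable systems with mixing characteristics that can be conditionally centered by known weights, an explicit estimator satisfies

$$
\|\widehat A_g-A_g\|_F^2+\sum_s\|\widehat A_{l,s}-A_{l,s}\|_F^2=O_p\Big(\frac1{T\rho}\Big)
$$

when $N\rho\to\infty$ and $T\rho/N\to\infty$ (Theorem 2). The comovement index $\rho$ is defined in (8). The estimator uses neither $\rho$ nor the number of latent factors, and it does not estimate any $\beta_i$.

Third, no estimator has a better minimax rate (Theorem 3). The effective sample size is thus $T\rho$. Strong latent factors make the problem easier, and they restore the rate $1/T$. When the errors are nearly independent, as in one of the families we construct, uniformly informative estimation requires $T/N^2\to\infty$.

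**Related literature.** Three lines of work are relevant.

The first models loadings as functions of characteristics (Connor, Hagmann and Linton, 2012; Gagliardini, Ossola and Scaillet, 2016; Kelly et al., 2019; Chen, Roussanov and Wang, 2021), or studies latent global and local factors (Andreou et al., 2019). These models have no feedback. Whether portfolio membership itself creates comovement is debated by Barberis, Shleifer and Wurgler (2005) and Chen, Singal and Whitelaw (2016).

The second separates interaction from correlated effects (Manski, 1993). Other units' covariates are standard instruments when covariates shift conditional means (Kelejian and Prucha, 1998; Bramoullé, Djebbari and Fortin, 2009; de Paula, Rasul and Souza, 2019). We carry that idea to second moments, since the conditional mean in (1) may be zero. Rigobon (2003) and Graham (2008) use shifts in covariances, and Kuersteiner and Prucha (2020) use quadratic moments with common shocks. These papers restrict the covariance of the shocks more than we do. Our estimator also borrows the centering of instruments under a known design from Borusyak and Hull (2023), and the split sample from Angrist and Krueger (1995).

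The third is granular instrumental variables (Gabaix and Koijen, 2024). The closest paper is Qian (2023). With one portfolio, he proves global identification of heterogeneous spillovers under uncorrelated shocks and a sign restriction. He also shows that, with fixed weights, one factor with unknown loadings destroys identification. Hahn et al. (2026) allow unknown constant loadings by restricting elasticities and idiosyncratic variances. To our knowledge, no earlier result lets the variables that define the weights also shift the shock covariances nonparametrically, or gives the optimal rate in that case.

Section 2 presents the model, its identification and the estimator. Section 3 gives the rates and rank selection, and Section 4 concludes. All proofs are in the supplement.

## 2 The Model and Methodology

Throughout, $K$ and $S\ge2$ are fixed, and $\mathcal G_s$ is the set of assets in group $s$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_F$ for the Frobenius norm of a matrix or array. A generic date is written $(Z,Y,\varepsilon)$. The subscript $-k$ deletes asset $k$.

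### 2.1 The HGFM with Conditional Betas

Define the $N\times SK$ matrices

$$
W=N^{-1/2}\operatorname{bdiag}(Z_1,\dots,Z_S)^\top,\qquad
A=\sqrt N\,\{(A_g,\dots,A_g)+\operatorname{bdiag}(A_{l,1},\dots,A_{l,S})\},
$$

and let $w_k^\top$ be row $k$ of $W$. Then (1) becomes

$$
Y=AW^\top Y+\varepsilon. \tag{3}
$$

The off-diagonal blocks of $A$ determine $A_g$. The diagonal blocks then determine each $A_{l,s}$.

**Condition 1.** The matrix $I-AW^\top$ is nonsingular. There are functions $\phi_{ij}$ such that $E(\varepsilon_i\varepsilon_j\mid Z)=\phi_{ij}(z_i,z_j)$ for all $i,j$, and the resulting matrix $\Phi(Z)$ is positive definite.

The restriction on second moments holds in (2) whenever $(g_t,u_t)$ is independent of $Z_{t-1}$. The dimension of $g_t$ and the covariance of $(g_t,u_t)$ are arbitrary. Means need not vanish, although we call second moments covariances. The condition excludes loadings that depend on other assets' characteristics. It also excludes factor volatility that is predictable from $Z_{t-1}$.

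The observable covariance is

$$
\Sigma(Z)=E(YY^\top\mid Z)=(I-AW^\top)^{-1}\Phi(Z)(I-WA^\top)^{-1}.
$$

### 2.2 Model Identifiability

If $Z$ never changes, every $A$ with $I-AW^\top$ nonsingular fits the data. Identification must therefore come from variation in $Z$. Let $W_{(k)}$ be $W$ with row $k$ set to zero.

**Lemma 1.** *Suppose that Condition 1 holds and that $F_k=A(I-W_{(k)}^\top A)^{-1}$ exists. Put $e^{(k)}=Y-F_kw_kY_k$. For $i,j\ne k$, the moment $E(e_i^{(k)}e_j^{(k)}\mid Z)$ is a function of $Z_{-k}$ alone.*

Thus $z_k$ reaches the covariances among the other assets only through the weighted return $w_kY_k$.

**Theorem 1.** *Let $(A,\Phi)$ and $(A',\Phi')$ satisfy Condition 1 with $\Phi$ and $\Phi'$ continuous. Suppose that they generate the same $\Sigma(Z)$ in a neighborhood of a point $Z^*$, and that one of the following holds.*

*(a) Every group contains two assets $k$ for which $z_k^*=0$ and $\Sigma_{jk}(Z^*)\neq0$ for some $j\ne k$.*

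*(b) $Z^*=0$, $\Phi$ is diagonal, and every group contains at least two assets.*

*Then $A_g=A_g'$ and $A_{l,s}=A_{l,s}'$ for every $s$.*

The theorem holds for finite $N$, and $A'$ need not be close to $A$. Part (b) covers the independent errors of Zhang et al. (2026), even against competitors with nondiagonal $\Phi'$. Their singular value normalization can then be applied to recover loadings and characteristic coefficients.

**Remark 1 (A condition like (a) or (b) is needed).** Let $d$ be small and supported on $\mathcal G_1$. Let $\xi_k=z_{k1}/\sqrt N$ outside $\mathcal G_1$, and $\xi_k=0$ on $\mathcal G_1$. Consider the model with no feedback and $\Phi=I+d\xi^\top+\xi d^\top$. Since $\xi^\top d=0$, direct multiplication shows that it has the same $\Sigma(Z)$ as the HGFM with interaction matrix $2d\xi^\top$ and $\Phi'=I-d\xi^\top-\xi d^\top$.

**Remark 2 (Functional form).** Let column $k$ of the interaction matrix be any continuous function $m_k(z_k)$ with $m_k(0)=0$. At $Z^*=0$, the proof of (a) applies with $b=m_k(z_k)_{-k}$. If asset $k$ comoves there with another asset, two equivalent structures therefore have the same $m_k(z_k)_{-k}$ for all small $z_k$. This conclusion uses neither linear weights, low rank nor known groups.

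### 2.3 A Third-Asset Least Squares Estimator

**Condition 2.** There are known functions $\pi_k(Z)\in[0,C_0]$ such that $h_k=\pi_k(Z)z_k$ satisfies $E(h_k\mid Z_{-k})=0$. The covariance matrices of the stacked vectors $(z_k)_{k\le N}$ and $(h_k)_{k\le N}$ have operator norm at most $C_0$.

If the characteristics are bounded, centered and independent across assets, Condition 2 holds with $\pi_k=1$. This includes the simulation design of Zhang et al. (2026). Other choices of $\pi_k$ accommodate asset-specific means. Exact cross-sectional ranks are not covered, because the other ranks then determine $z_k$.

Split every group as evenly as possible, in a way fixed in advance. This divides the assets into two halves. A *cell* $\alpha=(H,s)$ consists of a half $H$ and a group $s$. Its *senders* are the assets $k\in H\cap\mathcal G_s$, and its *receivers* are the assets $i,j\notin H$. For an $N\times SK$ matrix $\vartheta$, let $\vartheta[\alpha]$ be the block formed by the receivers' rows and the $K$ columns of group $s$. These $2S$ blocks partition $\vartheta$.

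Let $\bar W$ be a preliminary time average of $W$. We first estimate $\theta=A(I-\bar W^\top A)^{-1}$. Put

$$
D_k=W_{(k)}-\bar W,\qquad F_k(\vartheta)=\vartheta(I-D_k^\top\vartheta)^{-1},\qquad e^{(k)}(\vartheta)=Y-F_k(\vartheta)w_kY_k .
$$

For each cell, form the array with $\mathbb R^K$-valued entries

$$
X(\vartheta)_{kij}=h_k\,e_i^{(k)}(\vartheta)\,e_j^{(k)}(\vartheta). \tag{4}
$$

Since $F_k(\theta)=F_k$, Lemma 1 and Condition 2 give $EX(\theta)=0$. We will show that $EX(\vartheta)$ is close to $\mathcal L\{(\theta-\vartheta)[\alpha]\}$. Here, for a matrix $\Delta$ with rows $\delta_i^\top$,

$$
(\mathcal L\Delta)_{kij}=N^{-1/2}(G_{kj}\delta_i+G_{ki}\delta_j),\qquad G_{kj}=E(\pi_kz_kz_k^\top Y_kY_j). \tag{5}
$$

The two terms in (5) could in principle cancel. The next result shows that comovement alone prevents this. Define

$$
\kappa=\min_{(H,s)}\ \min_{|v|=1}\ \frac1N\sum_{k\in H\cap\mathcal G_s}\ \sum_{j\notin H}\big[E\{\pi_k(v^\top z_k)^2Y_kY_j\}\big]^2 . \tag{6}
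$$

**Proposition 1.** *For every cell and every $\Delta$, $\ \|\mathcal L\Delta\|_F^2\ge\dfrac{4\kappa}{9K}\|\Delta\|_F^2$.*

**Algorithm 1.**

1. Put $\bar m=\max\{1,\lfloor\log_2(T/N^2)\rfloor\}$. Block 0 consists of the first $\lfloor T/2\rfloor$ dates. For $m=1,\dots,\bar m$, let $n_m=\lfloor2^{m-\bar m-3}T\rfloor$, skip $n_m$ dates, and take the next $n_m$ dates as block $m$.
2. On block 0, compute the average $\bar W$ and the sample versions $\widehat G_{kj}$. Define $\widehat{\mathcal L}$ from them as in (5).
3. Start from $\widehat\theta_0=0$. For $m=1,\dots,\bar m$, let $\bar X_m$ be the average of (4) over block $m$, and set for each cell
$$
\widehat\theta_m[\alpha]=\widehat\theta_{m-1}[\alpha]+\arg\min_\Delta\big\|\bar X_m(\widehat\theta_{m-1})-\widehat{\mathcal L}\Delta\big\|_F^2 . \tag{7}
$$
4. Put $\widehat A=\widehat\theta_{\bar m}(I+\bar W^\top\widehat\theta_{\bar m})^{-1}$.
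5. In the rows of group $s$, let $\sqrt N\widehat A_g$ be the average of the off-diagonal blocks of $\widehat A$. Let $\sqrt N\widehat A_{l,s}$ be the diagonal block minus this average.

If an inverse does not exist or a minimizer is not unique, the algorithm returns zero.

**Remark 3 (Computation).** Every step is explicit, so the theory concerns the estimate that is actually computed. When $T<4N^2$, step 3 is one linear regression per cell, with the sample means of $h_kY_iY_j$ as responses.

## 3 Theoretical Results

### 3.1 Average Consistency

**Condition 3.** Almost surely, $|z_k|$, $\phi_{kk}$, $\|A\|_F$, $\|(I-AW^\top)^{-1}\|$ and $N/|\mathcal G_s|$ are at most $C_0$ for all $k$ and $s$. In addition, $E\{(a^\top\varepsilon)^4\mid Z\}\le C_0\{a^\top\Phi(Z)a\}^2$ for all $a\in\mathbb R^N$.

**Condition 4.** The process $(Z_{t-1},\varepsilon_t)$ is strictly stationary. At lag $l$, its maximal correlation is at most $C_0e^{-l/C_0}$, and its $\beta$-mixing coefficient is at most $C_0Ne^{-l/C_0}$.

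The scale and stability bounds in Condition 3 are implied by those of Zhang et al. (2026). The eigenvalues of $\Phi(Z)$ may be of order $N$, and the functions $\phi_{ij}$ need not be smooth. Condition 4 allows persistent characteristics. It holds if the assets' characteristic processes are independent and mix at a common geometric rate in both senses, while $(g_t,u_t)$ is i.i.d. and independent of them (see Bradley, 2005).

Define the *comovement index*

$$
\rho=\kappa/\mu,\qquad \mu=\max\{1,\operatorname{ess\,sup}\|\Sigma(Z)\|\}. \tag{8}
$$

Under Conditions 2 and 3, $\rho$ is bounded above. Two examples follow directly from (6) when $E(\pi_kz_kz_k^\top)\succeq cI$.

- Suppose that variances are bounded and that all off-diagonal entries of $\Sigma(Z)$ lie in $[c\bar\rho,C\bar\rho]$, where $1/N\le\bar\rho\le1$. Then $\kappa\asymp N\bar\rho^2$, $\mu\asymp N\bar\rho$ and $\rho\asymp\bar\rho$. A pervasive market factor corresponds to $\bar\rho\asymp1$.
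- Suppose that $\|\Sigma(Z)\|$ is bounded and that every asset has covariance at least $c$ with a fixed partner in the other half. Then $\rho\asymp1$.

**Theorem 2.** *Consider any sequence of models satisfying Conditions 1–4 with a common $C_0$. If $N\rho\to\infty$ and $T\rho/N\to\infty$, the output of Algorithm 1 satisfies*

$$
\|\widehat A_g-A_g\|_F^2+\sum_{s=1}^S\|\widehat A_{l,s}-A_{l,s}\|_F^2=O_p\Big(\frac1{T\rho}\Big).
$$

When $\rho$ is bounded away from zero, both the rate and the requirement $N=o(T)$ are those of Theorem 1 in Zhang et al. (2026). The zero estimator has squared error $O(1/N)$ under Condition 3. We therefore call an estimator *informative* if its squared error is $o_p(1/N)$.

The array (4) has order $N^3$ strongly dependent entries. The main step of the proof shows that least squares retains noise of total variance only $O(N\mu)$ per date, whatever the functions $\phi_{ij}$ are.

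### 3.2 Minimax Optimality

The factor $1/\rho$ cannot be avoided, even with linear betas. Let the dates be independent, and let all characteristics be independent and uniform on $[-1,1]$. Put $\xi=\sqrt{3/N}\,(z_{11},\dots,z_{N1})^\top$. Let $\Lambda$ be any matrix with $N$ rows, each of norm at most one, and put $\bar\rho=\|\Lambda\|_F^2/N$.

For $|d|\le1/4$, let $P_d$ be the law of the sample under

$$
Y=d\,\xi^\top Y+\Lambda g_1+(\xi-2d)\,g_2+u. \tag{9}
$$

Here $g_1$ and $g_2$ are standard Gaussian, $u\sim\mathcal N(0,I-2dd^\top)$, and $g_1,g_2,u,Z$ are independent. Thus $A_g=\sqrt{3/N}\,d\,(1,0,\dots,0)$. Every $P_d$ satisfies Conditions 1–4 with $\pi_k=1$, provided that the groups are balanced and $C_0$ is large enough.

**Theorem 3.** *For all sufficiently large $N$ and all $T$, the following hold.*

*(a) There is an absolute constant $c>0$ such that every estimator $\widetilde A_g$, even one that knows $\Lambda$, satisfies*

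$$
\sup_{1/8\le|d|\le1/4}P_d\left[\|\widetilde A_g-A_g\|_F^2\ge c\min\Big\{\frac1N,\ \frac1{T(\bar\rho+1/N)}\Big\}\right]\ge\frac12 .
$$

*(b) Suppose that $\bar\rho\ge1/N$ and that, in every cell, the sender-by-receiver block of $\Lambda\Lambda^\top$ has Frobenius norm at least $c_1N\bar\rho$, for a fixed $c_1>0$. Then every $P_d$ has $\rho\ge c_2\bar\rho$, where $c_2>0$ depends only on $c_1$ and $K$.*

With balanced groups, part (b) applies to $\Lambda=\sqrt{\bar\rho}\,(1,\dots,1)^\top$. Let $\rho_0\le c_2$ satisfy $N\rho_0\to\infty$, and take $\bar\rho=\rho_0/c_2$. Over the models satisfying Conditions 1–4 with $\rho\ge\rho_0$, no estimator then improves on the rate

$$
\min\{1/N,\ 1/(T\rho_0)\}.
$$

Algorithm 1 attains this rate when $T\rho_0/N\to\infty$. The zero estimator attains it when $T\rho_0/N$ is bounded.

Part (a) with $\Lambda=0$ gives the opposite extreme. The errors then have bounded spectrum and vanishing average squared correlation. An estimator can be uniformly informative on this family only if $T/N^2\to\infty$.

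### 3.3 Rank Selection

Let $\widehat r_g$ and $\widehat r_{l,s}$ count the singular values of $\sqrt N\widehat A_g$ and $\sqrt N\widehat A_{l,s}$ that exceed a threshold $\lambda$.

**Corollary 1.** *Under the assumptions of Theorem 2, suppose that the nonzero singular values of $\sqrt NA_g$ and $\sqrt NA_{l,s}$ are bounded away from zero. If $\lambda\to0$ and $\lambda^2T\rho/N\to\infty$, all $S+1$ ranks are selected correctly with probability tending to one. The leading singular vectors estimate the projections onto the row and column spaces of $A_g$ and $A_{l,s}$ with error $O_p\{\sqrt{N/(T\rho)}\}$.*

When $\rho$ is bounded away from zero, $\lambda=(N/T)^{1/4}$ is admissible. The local ranks may differ, and any rank may be zero. The corollary therefore decides whether characteristics act as weights at all, both globally and within each group. We do not claim that its growth condition is optimal for rank selection.

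## 4 Conclusion

Characteristic-driven portfolio weights leave a trace that own-characteristic loadings cannot leave: they make the covariance of two assets depend on a third. Under the stated conditions, this identifies the global and local components of the HGFM and yields an explicit estimator with the optimal rate $1/(T\rho)$.

Three problems remain open. The first is a limiting distribution for the estimator. The second is estimation when the centering weights are unknown or the characteristics are exact cross-sectional ranks. The third is the optimal rate for the low-dimensional matrices $C_g$ and $C_{l,s}$ alone.

## Supplement: Proofs

Constants $c$ and $C$ depend only on $C_0$, $K$ and $S$, unless stated otherwise.

### S1 Proofs for Section 2

**Proof of Lemma 1.** By (3), $(I-AW_{(k)}^\top)Y=Aw_kY_k+\varepsilon$. We have $(I-AW_{(k)}^\top)^{-1}=I+F_kW_{(k)}^\top$ and $(I+F_kW_{(k)}^\top)A=F_k$. Hence

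$$
e^{(k)}=\varepsilon+F_kW_{(k)}^\top\varepsilon .
$$

For $i\ne k$, the coordinate $e_i^{(k)}$ is a linear combination of $\varepsilon_{-k}$, with coefficients that depend only on $Z_{-k}$. By Condition 1, the conditional second moments of $\varepsilon_{-k}$ also depend only on $Z_{-k}$. ∎

**Proof of Theorem 1.** Let $W^*$ correspond to $Z^*$. Put $F=A(I-W^{*\top}A)^{-1}$, and define $F'$ in the same way. These matrices exist because $\det(I-W^{*\top}A)=\det(I-AW^{*\top})$.

Fix an asset $k$ as in (a), or any asset in case (b). Hold $Z_{-k}=Z^*_{-k}$ and let $z=z_k$ vary near zero, so that $W_{(k)}=W^*$. Put

$$
b=(Fw_k)_{-k},\qquad b'=(F'w_k)_{-k},\qquad g=\Sigma_{-k,k},\qquad v=\Sigma_{kk}.
$$

All four are continuous in $z$, and $b$ and $b'$ are linear in $z$. Lemma 1 gives

$$
\Sigma_{-k,-k}(z)-bg^\top-gb^\top+v\,bb^\top=\Sigma_{-k,-k}(0),
$$

and the same identity holds with $b'$. Subtracting the two yields

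$$
(b-b')x^\top+x(b-b')^\top=0,\qquad x=g-v(b+b')/2 .
$$

Since $\|yx^\top+xy^\top\|_F^2\ge2|x|^2|y|^2$, at each $z$ either $b=b'$ or $x=0$.

In case (a), $x=g\ne0$ at $z=0$. By continuity, $b=b'$ near zero. In case (b), $Y_k$ is a multiple of $\varepsilon_k$ and $Y_{-k}-bY_k=\varepsilon_{-k}$. Hence $g=vb$ and $x=v(b-b')/2$. As $v>0$, again $b=b'$.

By linearity, the columns of $F$ and $F'$ that belong to the group of $k$ agree outside row $k$. A second asset in the same group supplies row $k$. Thus $F=F'$, and $A=F(I+W^{*\top}F)^{-1}=A'$. ∎

**Proof of Proposition 1.** The argument quantifies a classical fact: a three-way array that is symmetric in one pair of indices and antisymmetric in another must vanish.

Let $\sigma=\|\Delta\|>0$, and choose unit vectors $a$ and $v$ with $\Delta^\top a=\sigma v$. Fix a sender $k$. Let $L_k$ be the Frobenius norm of $(G_{kj}\delta_i+G_{ki}\delta_j)_{i,j}$, and write $G(b)=\sum_jb_jG_{kj}$. The trilinear form of this array is

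$$
\mathcal B(b_1,b_2,x)=x^\top G(b_2)\Delta^\top b_1+x^\top G(b_1)\Delta^\top b_2 ,
$$

and $|\mathcal B(b_1,b_2,x)|\le L_k|b_1||b_2||x|$.

For a unit vector $b$, put $x=\Delta^\top b/\sigma$, so that $|x|\le1$. Because $G(a)$ is symmetric,

$$
\sigma\,v^\top G(b)v=\mathcal B(a,b,v)-\tfrac12\mathcal B(a,a,x)\le\tfrac32L_k .
$$

Maximizing over $b$ gives $\sigma^2\sum_j(v^\top G_{kj}v)^2\le\frac94L_k^2$. Now sum over $k$, divide by $N$, and use $\sigma^2\ge\|\Delta\|_F^2/K$. ∎

### S2 Proofs of Theorem 2 and Corollary 1

#### S2.1 Preliminaries

Condition 3 gives $\|W\|_F\le C$ and $|w_k|\le CN^{-1/2}$. It also gives

$$
\operatorname{tr}\Sigma(Z)\le CN,\qquad \|\Sigma(Z)\|_F^2\le CN\mu,\qquad 1\le\mu\le CN. \tag{S1}
$$

In particular $\kappa\le C\mu$. Hence $\rho\le C$, $N\to\infty$ and $T/N\to\infty$.

For any matrix $U$ that depends only on $Z$, the fourth-moment bound and Minkowski's inequality give

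$$
E(|U^\top Y|^4\mid Z)\le C\{\operatorname{tr}(U^\top\Sigma(Z)U)\}^2. \tag{S2}
$$

Let $f$ be a vector-valued function of one date, and let $\bar f$ be its average over $n$ consecutive dates. Applying the maximal correlation bound to each coordinate gives

$$
E|\bar f-Ef|^2\le CE|f|^2/n. \tag{S3}
$$

*Blocks.* The block lengths satisfy $c\min(T,N^2)\le n_1\le\min(T,N^2)$ and $2n_{m-1}\le n_m\le4n_{m-1}$, with $n_{\bar m}=\lfloor T/8\rfloor$. Put

$$
r_m=\{N/(n_m\rho)\}^{1/2}.
$$

The growth conditions imply $r_1\to0$.

Apply the definition of $\beta$-mixing to one block at a time, as in Yu (1994). The joint law of the blocks then differs from the product of their marginals by at most $\sum_mC_0Ne^{-n_m/C_0}$ in total variation. This sum tends to zero because $n_1/N\to\infty$. We may therefore treat the blocks as independent.

*Block 0.* By (S1)–(S3), $E\|\bar W-EW\|_F^2\le C/T$, and in each cell

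$$
E\|\widehat{\mathcal L}-\mathcal L\|^2\le\frac4N\sum_{k,j}E\|\widehat G_{kj}-G_{kj}\|_F^2\le\frac{C\,E|Y|^4}{NT}\le\frac{CN}T .
$$

Fix $Q\ge1$. With probability at least $1-C/Q^2-o(1)$,

$$
\|\bar W-EW\|_F\le N^{-1/2}\quad\text{and}\quad\|\widehat{\mathcal L}-\mathcal L\|\le Q\sqrt{N/T}\ \text{ in every cell.} \tag{S4}
$$

From now on we condition on a realization of block 0 that satisfies (S4), and we take $N$ large. Since $\kappa\ge\rho$, we have $Q\sqrt{N/T}=o(\sqrt\kappa)$. By Proposition 1, $\widehat{\mathcal L}$ is injective, and its pseudoinverse satisfies

$$
\|\widehat{\mathcal L}^+\|\le C\kappa^{-1/2}. \tag{S5}
$$

*Inverses.* Condition 2, (S4) and the bound on $|w_k|$ show that, for any fixed matrix $\Delta$ with $N$ rows,

$$
E\|D_k^\top\Delta\|_F^2\le C\|\Delta\|_F^2/N. \tag{S6}
$$

The matrix $(I-W^\top A)^{-1}=I+W^\top(I-AW^\top)^{-1}A$ is bounded. Since $\|W-W_{(k)}\|\le CN^{-1/2}$, the matrix $(I-W_{(k)}^\top A)^{-1}$ is bounded as well. By (S6), the fixed matrix $\bar W^\top A$ lies within $CN^{-1/2}$ of $W_{(k)}^\top A$ with positive probability. Hence $(I-\bar W^\top A)^{-1}$ exists and is bounded, and $\|\theta\|_F\le C$.

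The identity

$$
I-D_k^\top\theta=(I-W_{(k)}^\top A)(I-\bar W^\top A)^{-1}
$$

shows that $F_k(\theta)=F_k$. It also shows that, for a small constant $c_0$, the matrices $(I-D_k^\top\vartheta)^{-1}$ and $F_k(\vartheta)$ are almost surely bounded, uniformly in $k$ and in

$$
\vartheta\in\Theta=\{0\}\cup\{\vartheta:\|\vartheta-\theta\|_F\le c_0\}.
$$

#### S2.2 The moment is nearly linear

**Lemma 2.** *For $\vartheta\in\Theta$ and $\delta=\theta-\vartheta$, in every cell $\alpha$,*

$$
\|EX(\vartheta)-\mathcal L(\delta[\alpha])\|_F\le C\sqrt{\mu/N}\,\|\delta\|_F .
$$

*Proof.* The resolvent identity gives

$$
F_k(\theta)-F_k(\vartheta)=\{I+F_k(\theta)D_k^\top\}\,\delta\,\{I+D_k^\top F_k(\vartheta)\}.
$$

Put $b=F_k(\theta)w_k$ and $b'=F_k(\vartheta)w_k$, and write $b-b'=\delta w_k+\zeta$. Then

$$
|b|+|b'|\le CN^{-1/2},\qquad |b-b'|\le CN^{-1/2}\|\delta\|_F,
$$

$$
|\zeta|\le CN^{-1/2}\big(\|D_k^\top\delta\|_F+\|\delta\|_F\|D_k^\top\vartheta\|_F\big).
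$$

By (S6), $E|\zeta|^2\le C\|\delta\|_F^2/N^2$.

Since $EX(\theta)=0$,

$$
EX(\vartheta)_{kij}=E\big[h_k\{(b_i-b_i')\Sigma_{kj}+(b_j-b_j')\Sigma_{ki}+(b_i'b_j'-b_ib_j)\Sigma_{kk}\}\big],
$$

where $\Sigma=\Sigma(Z)$. In the first two terms, the part $\delta w_k$ of $b-b'$ contributes exactly $\mathcal L(\delta[\alpha])_{kij}$. For fixed $k$, the Frobenius norm over $(i,j)$ of the remainder is at most

$$
CE(|\zeta||\Sigma_{\cdot k}|)+CN^{-1}\|\delta\|_FE\Sigma_{kk}\le CN^{-1}\|\delta\|_F(E|\Sigma_{\cdot k}|^2)^{1/2}.
$$

Square this bound, sum over $k$, and apply (S1). ∎

#### S2.3 The projected noise

**Lemma 3.** *Let $\Pi$ be the orthogonal projection onto the range of $\widehat{\mathcal L}$. For $\vartheta\in\Theta$, $\ E\|\Pi X(\vartheta)\|_F^2\le CN\mu$.*

*Proof.* The slice of $X(\vartheta)-X(0)$ for sender $k$ has norm at most $CN^{-1/2}|Y_k||Y|$. Hence

$$
E\|X(\vartheta)-X(0)\|_F^2\le CE|Y|^4/N\le CN .
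$$

It remains to treat $X=X(0)$, whose entries are $h_kY_iY_j$. Let $y$ be the vector of receivers' returns.

*A basis for the range.* Since $\widehat{\mathcal L}$ is injective, $J=\sum_{k,j}\widehat G_{kj}^\top\widehat G_{kj}$ is positive definite. Put

$$
\Gamma_{kj}=\widehat G_{kj}J^{-1/2},\qquad (\mathcal M\Delta)_{kij}=\Gamma_{kj}\delta_i+\Gamma_{ki}\delta_j .
$$

The map $\mathcal M$ is injective and has the same range as $\widehat{\mathcal L}$. Moreover, $\sum_{k,j}\Gamma_{kj}^\top\Gamma_{kj}=I_K$. Expanding $\|\mathcal M\Delta\|_F^2$ gives $\mathcal M^*\mathcal M=2(I+\mathcal K)$, where $\mathcal K$ has blocks $\mathcal K_{ij}=\sum_k\Gamma_{kj}^\top\Gamma_{ki}$. The triangle inequality over $k$ gives

$$
\|\mathcal K\|_F\le\sum_{k,j}\|\Gamma_{kj}\|_F^2=K .
$$

Consequently, at most $4K^2$ eigenvalues of $\mathcal M^*\mathcal M$ are smaller than one.

Let $\Delta_a$ be orthonormal eigenvectors of $\mathcal M^*\mathcal M$, with eigenvalues $\ell_a$. The arrays $V_a=\ell_a^{-1/2}\mathcal M\Delta_a$ form an orthonormal basis of the range. Thus $\|\Pi X\|_F^2=\sum_a\langle X,V_a\rangle^2$.

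*Eigenvalues at least one.* Let $U$ be the matrix whose row $j$ is $\sum_kh_k^\top\Gamma_{kj}$. Condition 2 gives $E\|U\|_F^2\le C$. Also $\langle X,\mathcal M\Delta\rangle=2y^\top U\Delta^\top y$, so that $\mathcal M^*X=2yy^\top U$. By Cauchy–Schwarz, (S1) and (S2),

$$
E\sum_{\ell_a\ge1}\langle X,V_a\rangle^2\le E\|\mathcal M^*X\|_F^2=4E(|y|^2|U^\top y|^2)\le CN\mu\,E\|U\|_F^2\le CN\mu .
$$

*The remaining eigenvalues.* For each of them, $\langle X,V_a\rangle=y^\top Ry$ with $R_{ij}=\sum_kh_k^\top(V_a)_{kij}$. Condition 2 gives $E\|R\|_F^2\le C\|V_a\|_F^2=C$. The matrix

$$
R=\ell_a^{-1/2}(U\Delta_a^\top+\Delta_aU^\top)
$$

is symmetric, depends only on $Z$, and has rank at most $2K$. Diagonalizing it and applying (S2) gives $E\{(y^\top Ry)^2\mid Z\}\le C\mu^2\|R\|_F^2$. These at most $4K^2$ terms therefore contribute at most $C\mu^2\le CN\mu$. ∎

#### S2.4 Completion of the proofs

Suppose that $\widehat\theta_{m-1}=\vartheta\in\Theta$, and let $\delta=\theta-\vartheta$. By (7) and $\widehat{\mathcal L}^+\widehat{\mathcal L}=I$,

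$$
(\widehat\theta_m-\theta)[\alpha]=\widehat{\mathcal L}^+\Big[\Pi\{\bar X_m(\vartheta)-EX(\vartheta)\}+\{EX(\vartheta)-\mathcal L(\delta[\alpha])\}+(\mathcal L-\widehat{\mathcal L})(\delta[\alpha])\Big].
$$

Block $m$ is independent of $\widehat\theta_{m-1}$. Bound the first term by Lemma 3 and (S3), the second by Lemma 2, and the third by (S4). Then apply (S5) and sum over the cells. Given the earlier blocks, the root mean square of $\|\widehat\theta_m-\theta\|_F$ is at most $Cr_m+\gamma\|\delta\|_F$, where

$$
\gamma=C\big\{(N\rho)^{-1/2}+Q\sqrt{N/(T\rho)}\big\}\le CQr_1\to0 .
$$

Let $\mathcal E_m$ be the event that $\widehat\theta_0,\dots,\widehat\theta_m\in\Theta$. Put $\epsilon_0=\|\theta\|_F$ and $\epsilon_m^2=E(\|\widehat\theta_m-\theta\|_F^2\mathbf 1_{\mathcal E_{m-1}})$. By Minkowski's inequality,

$$
\epsilon_m\le Cr_m+\gamma\epsilon_{m-1}.
$$

This gives $\epsilon_1\le C_1Qr_1$ for a constant $C_1\ge2C$. Since $r_{m-1}\le2r_m$, and $\gamma\le1/4$ for large $N$, induction gives $\epsilon_m\le C_1Qr_m$ for all $m\ge1$. Hence

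$$
P(\mathcal E_{\bar m}^c)\le\sum_{m\ge1}\epsilon_m^2/c_0^2\le CQ^2r_1^2\to0 .
$$

Apply Markov's inequality and remove the conditioning on block 0. This yields

$$
P(\|\widehat\theta_{\bar m}-\theta\|_F>Q^2r_{\bar m})\le C/Q^2+o(1).
$$

As $Q$ is arbitrary, $\|\widehat\theta_{\bar m}-\theta\|_F^2=O_p\{N/(T\rho)\}$.

The matrix $(I+\bar W^\top\theta)^{-1}=I-\bar W^\top A$ is bounded. The map $\vartheta\mapsto\vartheta(I+\bar W^\top\vartheta)^{-1}$ is therefore Lipschitz on a ball of fixed radius around $\theta$, and it sends $\theta$ to $A$. Thus $\|\widehat A-A\|_F^2=O_p\{N/(T\rho)\}$. Step 5 of Algorithm 1 is a linear map of norm at most $CN^{-1/2}$, and it sends $A$ to $(A_g,A_{l,1},\dots,A_{l,S})$. This proves Theorem 2. ∎

For Corollary 1, Theorem 2 shows that the errors in $\sqrt N\widehat A_g$ and $\sqrt N\widehat A_{l,s}$ are $O_p\{\sqrt{N/(T\rho)}\}=o_p(\lambda)$. By Weyl's inequality, no singular value moves by more than this amount, which gives the ranks. By Wedin (1972), the error in the singular projections is at most a constant times the matrix error divided by the smallest nonzero singular value. ∎

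### S3 Proof of Theorem 3

*The return covariance.* Note that $|\xi|^2\le3$ and $|\xi||d|<1/2$. Put $S_d=I-d\xi^\top$ and $\Phi_0=I+\Lambda\Lambda^\top+\xi\xi^\top$. The error covariance in (9) is

$$
\Phi_d=\Phi_0-2(d\xi^\top+\xi d^\top)+2dd^\top\succeq\tfrac78I+\Lambda\Lambda^\top .
$$

Hence $\Sigma_d=S_d^{-1}\Phi_dS_d^{-\top}\succeq cI$. Define

$$
a=|\xi|^2-1,\qquad q=|\Lambda^\top\xi|^2,\qquad x=\Phi_0\xi-2\xi=a\xi+\Lambda\Lambda^\top\xi,\qquad \tilde d=\frac d{1-\xi^\top d}.
$$

Direct expansion gives

$$
\Phi_d=S_d\Phi_0S_d^\top+dx^\top+xd^\top+(2-\xi^\top\Phi_0\xi)\,dd^\top .
$$

Since $S_d^{-1}d=\tilde d$ and $S_d^{-1}x=x+(\xi^\top x)\tilde d$, it follows that

$$
\Sigma_d=\Phi_0+\tilde dx^\top+x\tilde d^\top+\tau\,\tilde d\tilde d^\top,\qquad \tau=a(|\xi|^2-2)+q. \tag{S7}
$$

The conditional beta has thus cancelled the direct effect of the feedback. Only the terms in $x$ and $\tau$ remain. Independence of the characteristics gives

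$$
Ea^2\le C/N,\qquad Eq=\bar\rho,\qquad Eq^2\le3\bar\rho^2\le3\bar\rho. \tag{S8}
$$

*The divergence.* Take $d$ and $d'$ of norm at most $1/4$. By (S7), $\Sigma_d-\Sigma_{d'}=fp^\top+pf^\top$, where

$$
f=\tilde d-\tilde d',\qquad p=x+\tau(\tilde d+\tilde d')/2,\qquad |f|\le C|d-d'| .
$$

We have $S_dx=\Lambda\Lambda^\top\xi+a\xi-(a|\xi|^2+q)d$ and $\Lambda^\top\Phi_d^{-1}\Lambda\preceq I$. Therefore

$$
x^\top\Sigma_d^{-1}x=(S_dx)^\top\Phi_d^{-1}(S_dx)\le C(a^2+q+q^2).
$$

The same bound holds for $p^\top\Sigma_d^{-1}p$ and $p^\top\Sigma_{d'}^{-1}p$.

Given $Z$, the returns are centered Gaussian. The two Kullback–Leibler divergences between their laws sum to

$$
\tfrac12\big\|\Sigma_d^{-1/2}(\Sigma_d-\Sigma_{d'})\Sigma_{d'}^{-1/2}\big\|_F^2\le C|d-d'|^2(a^2+q+q^2).
$$

The law of $Z$ does not depend on $d$. By (S8), there is an absolute constant $C$ such that

$$
\mathrm{KL}(P_d,P_{d'})\le CT(\bar\rho+1/N)\,|d-d'|^2. \tag{S9}
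$$

*Part (a).* By the Varshamov–Gilbert bound (Tsybakov, 2009, Lemma 2.9), there are at least $2^{N/8}$ vectors $\omega\in\{-1,1\}^N$ with pairwise Hamming distance at least $N/8$. Fix $d_0$ with $|d_0|=3/16$, and set

$$
d_\omega=d_0+\eta\,\omega/\sqrt N,\qquad \eta^2=c'\min\Big\{1,\frac N{T(\bar\rho+1/N)}\Big\},
$$

where $c'\le1/256$. Then $1/8\le|d_\omega|\le1/4$, and the squared pairwise distances lie in $[\eta^2/2,4\eta^2]$.

For small $c'$, (S9) bounds all pairwise divergences by $(N\log2)/32$. By Fano's inequality, every test among these points errs at one of them with probability at least $3/4-8/N$. This is at least $1/2$ for $N\ge32$. The corresponding matrices $A_g$ are at squared distance at least $3\eta^2/(2N)$ from one another. Applying the bound to the test that picks the matrix nearest to $\widetilde A_g$ proves (a).

*Part (b).* For $j\ne k$ and $|v|=1$, we have $E\{(v^\top z_k)^2\xi_k\xi_j\}=0$. Hence

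$$
v^\top G_{kj}v=\tfrac13(\Lambda\Lambda^\top)_{kj}+E\{(v^\top z_k)^2(\Sigma_d-\Phi_0)_{kj}\}.
$$

By (S7) and (S8), the last term has squared Frobenius norm over $(k,j)$ at most

$$
C(E|x|^2+E\tau^2)\le C\big(N^{-1}+N^{-1}\|\Lambda\Lambda^\top\|_F^2+\bar\rho^2\big)\le CN\bar\rho^2 .
$$

Here we used $\|\Lambda\Lambda^\top\|_F\le N\bar\rho$ and $N\bar\rho\ge1$. In every cell, the first term has squared norm at least $c_1^2N^2\bar\rho^2/9$. Thus $\kappa\ge c_1^2N\bar\rho^2/36$ for large $N$. Finally, $\mu\le C(1+\|\Lambda\|^2)\le CN\bar\rho$, so $\rho\ge c_2\bar\rho$. ∎
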